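# Two phase transitions in multiclass classification of discretely observed functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for classifying discretely observed functional data usually have two terms, one in the sample size $n$ and one in the sampling frequency $m$. We show that this form fails when the principal component basis is unknown. For the compositional multiclass model of Wang and Cao, with a Gaussian pooled law, we determine the minimax truncated Kullback–Leibler risk up to logarithms, uniformly in $m$. Although the measurements are noiseless and the design is common to all subjects, there is an intermediate regime in which the risk is a power of $nm^{\tau}$, where $\tau$ measures the smoothness of the data. No placement of the sampling points removes it. We also find the exact rate for general linear measurements, which can be polynomially better than point values.

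## 1 Introduction

Curves, images and brain scans are often classified in two steps: each observation is reduced to functional principal component scores, and a flexible classifier is trained on the scores. Wang and Cao [18] studied this approach for $K$ classes and data on $[0,1]^d$. Their class probabilities have a composition structure, and the scores beyond the $J$-th matter with probability $O(J^{-\rho})$. For sufficiently large $\rho$, they give the Kullback–Leibler (KL) rate $n^{-\theta}$ for fully observed data. For $m$ sampling points and smooth class probabilities they give $n^{-\theta}+m^{-\tau}$, assuming that every score can be estimated with error $m^{-\tau}$. They give no lower bound.

The closest minimax results work in a known basis. This is the case for the binary classifier of [19], and for the recent work [20], which obtains matching bounds with a single transition in $m$. On a common grid, a single transition also governs the estimation of the mean [5] and of an eigenfunction of fixed index [4, 9]. Several regimes appear for eigenfunctions of growing index in [21], but there the data are noisy, the designs are independent, and terms in $nm$ come from pooling measurements across subjects.

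In this paper the eigenfunctions are unknown. We prove that the minimax risk is, up to logarithms,

$$
n^{-\theta}+n^{-\frac{2\rho}{2+\rho}}+n^{-\frac{\rho}{1+\rho-\kappa}}+(nm^{b})^{-\frac{\rho}{1+\rho+b}}+m^{-(\rho\wedge 2b)} . \tag{1.1}
$$

Here $\kappa$ measures how evenly the eigenvalues are spaced, $b=\tau$ for point values, and $b=2\tau$ for general linear measurements. The main finding is the fourth term. A rank-one change of the process, invisible to the design, can mix an eigenfunction with many of its neighbours. Only the labels can then locate it.

The first term of (1.1) goes back to Bos and Schmidt-Hieber [3], with the composition structure of [14]; see [22] for a related lower bound. Our upper bound uses the idea of relative perturbation [10, 12, 17], applied to windows of eigenfunctions that may be too close to be estimated individually. Our lower bound for point values uses the classical fooling function of numerical integration [13]. The doubling of $b$ is an instance of Galerkin superconvergence [1].

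Section 2 describes the model and the classifier. Section 3 states the rates and compares them with [18]. Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 $K$-class model and sampling designs

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in L^2([0,1]^d)$, $Y\in\{1,\dots,K\}$, and $K\ge2$ is fixed. The pooled law of $X$ is centred Gaussian:

$$
X=\sum_{j\ge1}\sqrt{\lambda_j}\,Z_j\psi_j=:TZ,\qquad Te_j=\sqrt{\lambda_j}\,\psi_j .
$$

The $Z_j$ are independent $N(0,1)$, and $(e_j)$ is the standard basis of $\ell^2$. The orthonormal functions $\psi_j$ and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ are unknown. We call $\xi_j=\sqrt{\lambda_j}Z_j$ the raw scores and $Z_j$ the standardized scores. The target is $\pi=(\pi_1,\dots,\pi_K)$, where $\pi_k=\mathrm P(Y=k\mid X)$. The class-conditional laws are in general not Gaussian.

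Fix $\tau>1/2$, and let $\mathbb W$ be the Sobolev space $H^{\tau d}([0,1]^d)$. A *linear design* is a list $M$ of at most $m$ continuous linear functionals on $\mathbb W$. It is a *point design* if they are point evaluations. For training and test subjects alike, we observe $MX=\sum_jZ_jMTe_j$ in place of $X$. This series converges under Assumption 1 below.

### 2.2 Windowed classifier

Piecewise polynomial interpolation on a regular grid of at most $m$ points gives a linear map $\mathcal I_m$ of rank at most $m$ such that

$$
\|f-\mathcal I_mf\|\le Cm^{-\tau}\|f\|_{\mathbb W}; \tag{2.1}
$$

see [6]. The orthogonal projection $P_m$ onto its range also satisfies (2.1), and is computed from a linear design. Put $\tilde X=\mathcal I_mX$ for point designs, $\tilde X=P_mX$ for linear designs, and $\tilde X=X$ for fully observed data.

The classifier learns each input from the labels, as a combination of neighbouring empirical scores. The link class $\mathcal G$, the exponent $\alpha$, the constant $L$ and the target rate $r$ are specified in Section 3.

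**Algorithm 1.**

1. From the first half of the sample, compute the average $\hat\Sigma$ of $\tilde X_i\otimes\tilde X_i$. Order its eigenfunctions with positive eigenvalues by decreasing eigenvalue. A *window* is the span of at most $nr\log n$ consecutive ones.
2. Take a minimal $n^{-1}$-net of the pairs $(c,f)$ with $|c|\le\log n$, $f$ in some window, and $\|f\|\le\sqrt L\,n^\tau$. Let $\mathcal U$ consist of the corresponding maps $x\mapsto c+\langle x,f\rangle$, clipped to $[-\log n,\log n]$.
3. Put $\varepsilon=r^{1/(1+\alpha)}$. Let $\mathcal N$ be a minimal $\varepsilon$-dense subset of the simplex-valued elements of $\mathcal G^K$, in the supremum norm on $[-\log n,\log n]^D$.
4. On the second half of the sample, minimize the cross-entropy $-\sum_i\log p_{Y_i}(\tilde X_i)$ over
$$
p_k=\frac{g_k(u_1,\dots,u_D)+2\varepsilon}{1+2K\varepsilon},\qquad g\in\mathcal N,\quad u_1,\dots,u_D\in\mathcal U .
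$$
Return the minimizer $\hat\pi$.

## 3 Theoretical properties

### 3.1 Functional data space

#### 3.1.1 Assumptions on the process and the labels

Fix $\kappa,\alpha\in[0,1]$, $\rho>0$ and $\epsilon\in[0,1/(4K)]$, with $\alpha=1$ if $\epsilon>0$. Fix also $L$, sufficiently large in terms of the other parameters. Constants $c,C$ depend only on the fixed parameters and may change from line to line.

**Assumption 1** (Smoothness and spectrum). For all $z\in\ell^2$, $j\ge1$ and $u\in[0,1/2]$:

- (a) $\|Tz\|_{\mathbb W}\le L\|z\|$;
- (b) $L^{-1}j^{-2\tau}\le\lambda_j\le Lj^{-2\tau}$;
- (c) $\#\{i:|\lambda_i-\lambda_j|\le u\lambda_j\}\le L(uj+j^{1-\kappa})$.

By (a) and (2.1), the scores computed from the grid with the true eigenfunctions have error $O(m^{-\tau})$. Thus $\tau$ plays the same role as in [18]. Up to the constant, (c) follows from (b) when $\kappa=0$, and from the usual spacing condition [8] when $\kappa=1$.

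**Assumption 2** (Small probabilities). For all $k$ and $x\in(0,1]$, we have $\mathrm P(\pi_k\le x)\le Lx^\alpha$ and $\pi_k\ge\epsilon$.

This covers the model of [18] both with and without its uniform lower bound.

**Assumption 3** (Truncation). With $\pi_k^{(J)}=\mathrm P(Y=k\mid Z_1,\dots,Z_J)$, we have $\mathrm P(\pi_k\ne\pi_k^{(J)})\le LJ^{-\rho}$ for all $k$ and $J\ge1$.

Assumption 3 of [18] reads $\mathrm P(|\pi_k-\pi_k^{(J)}|\ge x)\le CJ^{-\rho}\Gamma(x)$, with $\Gamma:[0,\infty)\to\mathbb R_+$ decreasing and integrable. Letting $x\downarrow0$ gives the form above. The converse holds with $\Gamma(x)=e^{1-x}$.

#### 3.1.2 Composition structure of $\pi_k$

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. Write $f\in\mathcal C^\beta(\mathbb R^t)$ if the following are at most $L$: the value $|f(0)|$, the supremum norms of the derivatives of orders $1,\dots,\lfloor\beta\rfloor$, and the $(\beta-\lfloor\beta\rfloor)$-Hölder constants of the derivatives of order $\lfloor\beta\rfloor$.

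Let $\mathcal G$ consist of the compositions $f_q\circ\cdots\circ f_0$, where $f_u:\mathbb R^{d_u}\to\mathbb R^{d_{u+1}}$, $d_0=D$, $d_{q+1}=1$, and each component of $f_u$ is a $\mathcal C^{\beta_u}$ function of $t_u$ of its arguments. We assume that all $\beta_u\ge2$ and that $\min_{u\le q}d_u\ge\max_ut_u\ge2$.

**Assumption 4** (Composition). There are distinct unknown indices $j_1,\dots,j_D$ and functions $g_k\in\mathcal G$ such that $\pi_k=g_k(Z_{j_1},\dots,Z_{j_D})$.

The local Hölder condition in [18] fixes no radius, and hence no scale for the scores. A minimax statement needs one, and we treat both natural choices.

- The class $\mathcal H$ consists of the laws that have an expansion satisfying Assumptions 1–4. Its scores are standardized, as in [23].
- The class $\mathcal H_0$ uses the raw scores $\xi_{j_l}$ in Assumption 4 and omits Assumption 3. For this class we set $\rho=2\tau$.

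All results below hold for both classes.

### 3.2 Minimax rates for the Kullback–Leibler divergence

#### 3.2.1 Truncated risk

For a fixed $C_0\ge2$, the risk used in [3, 18] is

$$
R(\hat\pi)=\mathbb E\sum_{k=1}^K\pi_k\Big(C_0\wedge\log\frac{\pi_k}{\hat\pi_k}\Big).
$$

The expectation is over the sample and an independent test subject. We write $x\approx y$ if $(\log n)^{-C}\le x/y\le(\log n)^C$ for all $n\ge C$ and all $m\ge1$.

#### 3.2.2 Rate for fully observed functional data

Define

$$
\theta=\min_u\frac{(1+\alpha)\beta_u}{(1+\alpha)\beta_u+t_u},\qquad
\vartheta=\min\Big\{\theta,\ \frac{2\rho}{2+\rho},\ \frac{\rho}{1+\rho-\kappa}\Big\}.
$$

**Theorem 3.1.** For fully observed data, $\inf_{\hat\pi}\sup R(\hat\pi)\approx n^{-\vartheta}$, where the supremum is over the class. Algorithm 1 with $r=n^{-\vartheta}$ attains this rate.

**Remark 1.** The choice of $J$ in Assumption 4(b) of [18] requires $\rho\ge\theta/(1-\theta)$. By Theorem 3.1, the rate $n^{-\theta}$ is attainable up to logarithms exactly when

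$$
\rho\ge\max\Big\{\frac{2\theta}{2-\theta},\ \frac{(1-\kappa)\theta}{1-\theta}\Big\}.
$$

So the restriction in [18] is sharp if nothing is assumed about eigenvalue spacing. With regular spacing, $\rho\ge2$ suffices at every smoothness.

#### 3.2.3 Rate for discretely observed functional data

Put $b=\tau$ for point designs and $b=2\tau$ for linear designs, and let

$$
r_{n,m}=\max\Big\{n^{-\vartheta},\ (nm^b)^{-\rho/(1+\rho+b)},\ m^{-(\rho\wedge2b)}\Big\}.
$$

The following is our main result.

**Theorem 3.2.** With $M$ ranging over all point designs, or over all linear designs,

$$
\inf_M\inf_{\hat\pi}\sup R(\hat\pi)\approx r_{n,m}.
$$

Algorithm 1 with $r=r_{n,m}$ attains this rate.

The middle term is caused by the unknown basis, as the next result shows.

**Theorem 3.3.** Suppose that all pairs $(\lambda_j,\psi_j)$ are revealed after the design has been chosen. Then the minimax risk is $\approx n^{-\theta}\vee m^{-(\rho\wedge2b)}$.

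**Remark 2.** The middle term is a weighted geometric mean of $n^{-\rho/(1+\rho)}$ and $m^{-\rho}$. In the range $\rho\ge\theta/(1-\theta)$ treated in [18], the rate for point designs is therefore $n^{-\theta}\vee m^{-(\rho\wedge2\tau)}$. The optimal discretization exponent is $\rho\wedge2\tau$, to be compared with $\tau$ in [18]. For raw scores the exponent doubles and cannot be improved further.

**Remark 3.** Suppose instead that $\rho<\theta/(1-\theta)$, which holds for all sufficiently smooth links. If $\kappa>0$ and $\rho\le2b$, then

$$
r_{n,m}=\begin{cases}m^{-\rho},&m\le m_1,\\ (nm^b)^{-\rho/(1+\rho+b)},&m_1\le m\le m_2,\\ n^{-\vartheta},&m\ge m_2,\end{cases}
\qquad m_1=n^{\frac1{1+\rho}},\quad m_2=n^{\frac{\vartheta(1+\rho+b)-\rho}{\rho b}},
$$

and $m_2/m_1$ is a positive power of $n$.

The middle rate arises as follows. The law of $MX$ determines $\psi_j$ only up to mixing with about $w=j(j/m)^b$ neighbours. Locating it from the labels costs $w/n$, while ignoring it costs $j^{-\rho}$. The hardest index balances these two costs. In our lower bound for this term, the law of $MX$ is the same under all hypotheses, so even infinitely many unlabelled observations on the design do not help.

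## 4 Examples

In both examples $q=0$, $t_0=\beta_0=2$ and $\alpha=1$, so that $\theta=2/3$.

### 4.1 Curves of Brownian regularity

Take $d=\tau=\kappa=1$, so that Assumption 1 covers Brownian motion, and consider $\mathcal H$ with $\rho=1$. The rates are as follows.

| Information | Coarse regime | Middle regime | Rate $n^{-2/3}$ reached at |
|---|---|---|---|
| Known eigenpairs | $m^{-1}$ | none | $m=n^{2/3}$ |
| Linear design | $m^{-1}$ for $m\le n^{1/2}$ | $(nm^2)^{-1/4}$ | $m=n^{5/6}$ |
| Point design | $m^{-1}$ for $m\le n^{1/2}$ | $(nm)^{-1/3}$ | $m=n$ |

The unknown basis does not affect the rate on coarse grids or for complete curves. At $m=n^{2/3}$ points, it raises the risk from $n^{-2/3}$ to $n^{-5/9}$.

### 4.2 Three-dimensional images with raw scores

A periodic Matérn field with eigenvalues $(1+|k|^2)^{-\tau d}$, $k\in\mathbb Z^d$, satisfies Assumption 1 with $\kappa=1/d$, by counting lattice points in shells. Take $d=3$, $\tau=2/3$, $\kappa=1/3$ and the class $\mathcal H_0$, so that no truncation condition is imposed.

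For point designs the rate is $m^{-4/3}$ up to $m=n^{3/7}$, then $(nm^{2/3})^{-4/9}$ up to $m=n^{3/4}$, and then $n^{-2/3}$. With known eigenpairs, $n^{1/2}$ points would suffice for the last rate.

## 5 Summary

We have determined how far the rates of [18] can be improved when the basis must be learned. Discretization obscures both the scores of a test subject and the identity of the eigenfunctions. The second effect creates a new regime and a second phase transition.

The results concern a Gaussian pooled law, links of smoothness at least two with common structural parameters, and a noiseless common design. We have not optimized the logarithms. Algorithm 1 searches a finite sieve, and we make no claim of computational efficiency.

## Appendix

Write $\mathsf d^2(\pi,p)=\sum_k(\sqrt{\pi_k}-\sqrt{p_k})^2$. Lemma 3.4 of [3] gives

$$
\mathbb E\,\mathsf d^2(\pi,\hat\pi)\le R(\hat\pi)\le2e^{C_0/2}\,\mathbb E\,\mathsf d^2(\pi,\hat\pi). \tag{A.1}
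$$

Throughout, $n$ is sufficiently large, and $(f\otimes y)z=\langle y,z\rangle f$.

### A.1 Localization of a score in a window

Write $\tilde X=\tilde TZ$ and $\tilde\Sigma=\tilde T\tilde T^*$, with eigenvalues $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$. Put $h_j=(j/m)^b$. For fully observed data, take $m=\infty$ and $h_j=0$.

Fix $j\le m$, and write $\lambda=\lambda_j$ and $h=h_j$. Let $\tilde\psi=P_m\psi_j$ for the linear design and $\tilde\psi=\psi_j$ otherwise. Then

$$
\|\tilde T^*\tilde\psi-\sqrt\lambda e_j\|+\|\tilde Te_j-\sqrt\lambda\tilde\psi\|\le Ch\sqrt\lambda, \tag{A.2}
$$

$$
\tilde\lambda_i\le Ci^{-2\tau},\qquad |\tilde\lambda_i-\lambda_i|\le Ch\lambda\quad\text{whenever }\tilde\lambda_i\le2\lambda . \tag{A.3}
$$

For the point design, these follow from $\|\tilde T-T\|\le Cm^{-\tau}\le Ch\sqrt\lambda$, Weyl's inequality, and $\operatorname{rank}\tilde T\le m$. For the linear design, they follow from $\tilde Te_j=\sqrt\lambda\tilde\psi$ and

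$$
0\le T^*T-\tilde T^*\tilde T=T^*(I-P_m)T\le Cm^{-2\tau}\le Ch\lambda .
$$

**Lemma A.1.** Let $j\le n\wedge m$, let $j^{-\kappa}/6\le\eta\le1/6$, and put

$$
\Delta=\sqrt{\frac{j}{n\eta}}+\frac{h_j}{\eta}.
$$

Suppose that $\Delta\le(\log n)^{-2}$. With probability at least $1-1/n$, there is an $f$ in the span of at most $C\eta j$ consecutive eigenfunctions of $\hat\Sigma$ such that

$$
\|f\|\le\lambda_j^{-1/2},\qquad\|\tilde T^*f-e_j\|\le C\Delta\sqrt{\log n}.
$$

*Proof.* Put $A=|\tilde\Sigma-\lambda|+\eta\lambda$. Then $A\ge\eta\lambda$ and $A\ge\eta\tilde\Sigma$, so

$$
\|A^{-1/2}\|\le(\eta\lambda)^{-1/2},\qquad\|A^{-1/2}\tilde T\|\le\eta^{-1/2}. \tag{A.4}
$$

*Step 1: concentration.* We claim that

$$
\#\{i:|\tilde\lambda_i-\lambda|\le u\lambda\}\le Cuj,\qquad\eta\le u\le1/2. \tag{A.5}
$$

Since $h\le\eta$, every index counted satisfies $|\lambda_i-\lambda|\le C'u\lambda$ by (A.3). If $C'u\le1/2$, apply Assumption 1(c) and $j^{1-\kappa}\le6\eta j$. Otherwise $u$ is bounded below, and the first part of (A.3) gives $i\le Cj$. This proves (A.5).

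The Gaussian element $A^{-1/2}\tilde X$ has covariance $S=A^{-1}\tilde\Sigma$, with $\|S\|\le1/\eta\le6j$. By (A.5) and a dyadic decomposition, the indices with $|\tilde\lambda_i-\lambda|\le\lambda/2$ contribute at most $Cj\log(1/\eta)$ to $\operatorname{tr}S$. The others contribute at most $3\sum_i\min(1,\tilde\lambda_i/\lambda)\le Cj$, because $2\tau>1$. Hence $\operatorname{tr}S\le Cj\log n$.

The Koltchinskii–Lounici inequality [11] concerns the sample covariance $\hat S$ of $N$ independent centred Gaussian elements with covariance $S$. For $x\ge1$, with probability at least $1-e^{-x}$,

$$
\|\hat S-S\|\le C\big(\sqrt{\|S\|s}+s\big),\qquad s=(\operatorname{tr}S+x\|S\|)/N .
$$

Take $x=\log n$. We work on the resulting event, on which

$$
\hat\Sigma-\tilde\Sigma=A^{1/2}EA^{1/2},\qquad\|E\|\le C\Delta\sqrt{\log n}\le\tfrac12. \tag{A.6}
$$

*Step 2: size of the window.* Let $\hat P$ be the spectral projection of $\hat\Sigma$ for $[(1-\eta)\lambda,(1+\eta)\lambda]$. By (A.6),

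$$
\tilde\Sigma-A/2\le\hat\Sigma\le\tilde\Sigma+A/2 .
$$

So the Rayleigh quotient of $\hat\Sigma$ is below $(1-\eta)\lambda$ on the spectral subspace $\{\tilde\Sigma<(1-3\eta)\lambda\}$. It is above $(1+\eta)\lambda$ on $\{\tilde\Sigma>(1+3\eta)\lambda\}$. The min–max principle and (A.5) give

$$
\operatorname{rank}\hat P\le\#\{i:|\tilde\lambda_i-\lambda|\le3\eta\lambda\}\le C\eta j .
$$

*Step 3: a weighted resolvent bound.* Let $z=\lambda+\mathrm i\eta\lambda$ and $G=(\hat\Sigma-z)^{-1}$. Then

$$
A^{-1/2}(\hat\Sigma-z)A^{-1/2}=A^{-1}(\tilde\Sigma-z)+E .
$$

The first operator on the right is normal, and its spectrum has modulus at least $2^{-1/2}$. Hence $\|A^{1/2}GA^{1/2}\|\le5$. By (A.4), both $\|A^{1/2}G\|$ and $\|GA^{1/2}\|$ are at most $5(\eta\lambda)^{-1/2}$.

Let $H(x)=1/(x-\lambda)$ if $|x-\lambda|>\eta\lambda$, and $H(x)=0$ otherwise. Put $B(x)=(x-z)^2H(x)-(x-z)$. Inside the interval $B(x)=z-x$, and outside it $B(x)=-\mathrm i\eta\lambda(x-z)/(x-\lambda)$. Thus $|B|\le\sqrt2\,\eta\lambda$. Since $H(\hat\Sigma)=G+GB(\hat\Sigma)G$,

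$$
\|A^{1/2}H(\hat\Sigma)A^{1/2}\|\le5+25\sqrt2 . \tag{A.7}
$$

*Step 4: the error.* We have

$$
(\tilde\Sigma-\lambda)\tilde\psi=\tilde T(\tilde T^*\tilde\psi-\sqrt\lambda e_j)+\sqrt\lambda(\tilde Te_j-\sqrt\lambda\tilde\psi).
$$

By (A.2) and (A.4), $\|A^{-1/2}(\tilde\Sigma-\lambda)\tilde\psi\|\le Ch\sqrt{\lambda/\eta}$. It follows that

$$
\|A^{1/2}\tilde\psi\|\le\|A^{-1/2}(\tilde\Sigma-\lambda)\tilde\psi\|+\eta\lambda\|A^{-1/2}\tilde\psi\|\le C\sqrt{\eta\lambda}.
$$

Together with (A.6), this gives

$$
\|A^{-1/2}(\hat\Sigma-\lambda)\tilde\psi\|\le C\sqrt{\eta\lambda}\,(\|E\|+h/\eta).
$$

Now $I-\hat P=H(\hat\Sigma)(\hat\Sigma-\lambda)$. So (A.4) and (A.7) yield

$$
\|\tilde T^*(I-\hat P)\tilde\psi\|\le C\sqrt\lambda\,\Delta\sqrt{\log n}.
$$

Take $f=\hat P\tilde\psi/\sqrt\lambda$ and use (A.2) once more. ∎

### A.2 Sensitivity to errors in the scores

Let $W=(Z_{j_1},\dots,Z_{j_D})$ and write $\pi_k=g_k(W)$. For $\mathcal H_0$, we absorb the factors $\sqrt{\lambda_{j_l}}$ into $g_k$. This enlarges the radius of $\mathcal G$ by a constant, and Algorithm 1 is run with the enlarged radius. Put $F=(\sqrt{g_1},\dots,\sqrt{g_K})$.

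**Lemma A.2.** The map $F$ is $C$-Lipschitz, and

$$
\mathbb E|\partial_lF(W)|^2\le Cj_l^{-\rho}. \tag{A.8}
$$

Moreover, let $(W',V)$ be centred and jointly Gaussian, with $W'\sim N(0,I_D)$ and $\mathbb EV_l^2\le\delta_l^2\le(\log n)^{-2}$. Then

$$
\mathbb E|F(W'+V)-F(W')|^2\le C\log n\sum_l\delta_l^2j_l^{-\rho}+C/n .
$$

*Proof.* Each $g_k$ is nonnegative and has a Lipschitz gradient. Hence $0\le g_k(x)+\langle\nabla g_k(x),y\rangle+C|y|^2$ for all $y$. Minimizing over $y$ gives Glaeser's inequality $|\nabla g_k|^2\le Cg_k$ [7]. Thus $F$ is Lipschitz.

For $\mathcal H_0$, the same argument in the raw scores gives $|\partial_lF|^2\le C\lambda_{j_l}$, which implies (A.8). For $\mathcal H$, we may assume $j_l\ge2$. By independence, $\pi_k^{(j_l-1)}$ is a function of $W$ that does not involve $W_l$. On almost every line in direction $l$, the function $F_k$ is therefore constant on $\{\pi_k=\pi_k^{(j_l-1)}\}$. Its derivative vanishes almost everywhere on that set, and Assumption 3 gives (A.8).

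Let $\mathcal E$ be the event that $|W'_l|\le2\sqrt{\log n}$ and $|V_l|\le2\delta_l\sqrt{\log n}$ for all $l$. Its complement has probability at most $C/n$, and $F$ is bounded. For $s\in[0,1]$, the covariance of $W'+sV$ is $I_D+O(1/\log n)$. Its density is thus at most $C$ times the standard Gaussian density on $\{|x|_\infty\le4\sqrt{\log n}\}$. For smooth $F$,

$$
\begin{aligned}
\mathbb E\,1_{\mathcal E}|F(W'+V)-F(W')|^2
&\le D\sum_l\int_0^1\mathbb E\,1_{\mathcal E}V_l^2|\partial_lF(W'+sV)|^2\,ds\\
&\le C\log n\sum_l\delta_l^2\,\mathbb E|\partial_lF(W')|^2 .
\end{aligned}
$$

The inequality between the outer terms extends to Lipschitz $F$ by mollification and dominated convergence. Now apply (A.8). ∎

### A.3 Proof of the upper bounds

*Step 1: an oracle inequality.* We use the classical argument of [2]. Condition on the first half of the sample. Let $\mathcal F$ be the finite class in Algorithm 1, and let $N$ be the size of the second half. With $\mathsf a(p)=\mathbb E\sum_k\sqrt{\pi_kp_k}$,

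$$
\mathbb E\sum_{p\in\mathcal F}\mathsf a(p)^{-N}\prod_{i=1}^N\sqrt{p_{Y_i}(\tilde X_i)/\pi_{Y_i}(X_i)}=|\mathcal F| .
$$

Keep only the term $p=\hat\pi$ and apply Jensen's inequality to the logarithm. Since $\hat\pi$ maximizes the likelihood and $2-2\mathsf a\le-2\log\mathsf a$,

$$
\mathbb E\,\mathsf d^2(\pi,\hat\pi)\le\min_{p\in\mathcal F}\mathbb E\,\mathrm{KL}(\pi,p)+2N^{-1}\log|\mathcal F| .
$$

Every $p\in\mathcal F$ has $p_k\ge c/n$. The inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ then gives $\mathrm{KL}(\pi,p)\le C\log n\;\mathsf d^2(\pi,p)$.

A Hölder ball of order $\beta$ on a unit cube in $\mathbb R^t$ has $\varepsilon$-entropy $O(\varepsilon^{-t/\beta})$ in the supremum norm [16, Theorem 2.7.1]. The layers of $\mathcal G$ are Lipschitz, and their values are $O(\log n)$ for inputs in $[-\log n,\log n]^D$. Covering layer by layer, and using $r\ge n^{-\theta}$,

$$
\log|\mathcal N|\le(\log n)^C\max_u\varepsilon^{-t_u/\beta_u}=(\log n)^Cr^{1-1/\theta}\le nr(\log n)^C .
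$$

There are at most $n^2$ windows, so a volume bound gives $\log|\mathcal U|\le Cnr\log^2n$. By (A.1) and boundedness of the loss, it remains to show that, with probability at least $1-D/n$, some $p\in\mathcal F$ has $\mathbb E\,\mathsf d^2(\pi,p)\le r(\log n)^C$.

*Step 2: choice of windows.* Put $w=nr\ge1$ and $J=r^{-1/\rho}$. The definition of $r$ gives

$$
J^{1-\kappa}\le w,\qquad J^2\le nw,\qquad Jh_J\le w,\qquad J\le n\wedge m,\qquad h_1^2\le r. \tag{A.9}
$$

For $j\le J$, let $\eta_j=\min(1,w/j)/6$. Then $\eta_j\ge j^{-\kappa}/6$. Let $\Delta_j$ be the corresponding quantity in Lemma A.1. We claim that

$$
j^{-\rho}\Delta_j^2\le Cr,\qquad1\le j\le J. \tag{A.10}
$$

The power function $j^{-\rho}h_j^2$ is at most $r$ at $j=1$ and at $j=J$, hence throughout $[1,J]$. For $j\le w\wedge J$ we have $\Delta_j^2\le C(j/n+h_j^2)$ and $j/n\le r$, which proves (A.10) there. For $w\le j\le J$,

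$$
j^{-\rho}\Delta_j^2\le C\frac{j^{2-\rho}}{nw}+C\frac{j^{2-\rho}h_j^2}{w^2}.
$$

Both terms are monotone in $j$. They are at most $Cr$ at $j=w$ by the previous case, and at $j=J$ by (A.9). This proves the claim.

*Step 3: approximation of the inputs.* Call $l$ *resolved* if $j_l\le J$ and $\Delta_{j_l}\le(\log n)^{-2}$. By (A.10), every unresolved $l$ has $j_l^{-\rho}\le Cr\log^4n$.

With probability at least $1-D/n$, Lemma A.1 supplies a function $f_l$ for every resolved $l$. It lies in a window, because $C\eta_{j_l}j_l\le nr\log n$, and $\|f_l\|\le\sqrt L\,n^\tau$. For a test subject, put $V_l=\langle\tilde X,f_l\rangle-W_l$ if $l$ is resolved, and $V_l=0$ otherwise.

Obtain $W'$ from $W$ by resampling the unresolved coordinates independently of everything else. The Gaussian Poincaré inequality and (A.8) give

$$
\mathbb E|F(W)-F(W')|^2\le Cr\log^4n .
$$

Lemma A.2 and (A.10) give

$$
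\mathbb E|F(W'+V)-F(W')|^2\le Cr\log^2n .
$$

Clipping $W'+V$ changes it with probability at most $C/n$. By averaging, the resampled coordinates can then be fixed at constants. Rounding to the net costs at most $C/n^2$, because $F$ is Lipschitz. We obtain $u_1,\dots,u_D\in\mathcal U$ such that $\hat W=(u_l(\tilde X))_{l\le D}$ satisfies

$$
\mathbb E|F(\hat W)-F(W)|^2\le Cr\log^4n. \tag{A.11}
$$

*Step 4: approximation of the link.* Form $p$ from these inputs and an element of $\mathcal N$ within $\varepsilon$ of $g$. Then $|p_k-g_k(\hat W)|\le C\varepsilon$ and $p_k\ge c(g_k(\hat W)+\varepsilon)$. Since $x\mapsto\varepsilon/\sqrt{x^2+\varepsilon}$ is 1-Lipschitz,

$$
|\sqrt{p_k}-F_k(\hat W)|\le\frac{C\varepsilon}{\sqrt{g_k(\hat W)+\varepsilon}}\le\frac{C\varepsilon}{\sqrt{\pi_k+\varepsilon}}+C|F_k(\hat W)-F_k(W)| .
$$

As in [3], Assumption 2 gives

$$
\mathbb E\frac{\varepsilon^2}{\pi_k+\varepsilon}\le\varepsilon^2+L\varepsilon^2\int_0^1\frac{x^\alpha\,dx}{(x+\varepsilon)^2}\le C\varepsilon^{1+\alpha}\log n=Cr\log n .
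$$

With (A.11), this proves the upper bounds in Theorems 3.1 and 3.2.

For Theorem 3.3, take $r=n^{-\theta}\vee m^{-(\rho\wedge2b)}$ and $J=r^{-1/\rho}$. Let $\mathcal U$ consist of an $n^{-1}$-grid of constants in $[-\log n,\log n]$ and the clipped maps $\langle\cdot,\psi_j\rangle/\sqrt{\lambda_j}$, $j\le J$. Then $\log|\mathcal U|\le C\log n$. By (A.2), the $j$-th score has error at most $Ch_j$, and again $j^{-\rho}h_j^2\le r$. Steps 1, 3 and 4 apply with $\Delta_j=h_j$. ∎

### A.4 An invisible change of the principal components

Add a coordinate with index $0$ to $\ell^2$ and to $Z$. Let $\varphi_1=1,\varphi_2,\dots$ be the real Fourier basis, ordered by the modulus of the frequency, with $|\varphi_i|\le\sqrt2$. Define

$$
T_0e_0=0,\qquad T_0e_i=i^{-\tau}\varphi_i\quad(i\ge1),\qquad\Lambda=T_0^*T_0 .
$$

Then $T_0:\ell^2\to\mathbb W$ is bounded. Let $J\ge J_0$ be an integer, where $J_0$ is a large constant. For discrete data, assume also that $2J\le m$. For a unit vector $v$ supported on $\{0\}\cup[J,2J]$, put

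$$
\eta(v)=\|J^{2\tau}\Lambda v-v\|\le1 .
$$

**Lemma A.3.** For each design there is an $f\in\mathbb W$ with $Mf=0$ and the following property. Let $v$ be as above, with

$$
v_J\ge\tfrac12,\qquad v-v_Je_J\perp T_0^*f,\qquad\eta(v)\le4\tau(J/m)^b .
$$

Then there is a $y\in\ell^2$ such that the process $X=T_vZ$, where $T_v=T_0+f\otimes y$, satisfies:

1. Assumption 1 holds with $\kappa=1$, and $Z_1$ is the first standardized score.
2. The variable $\langle v,Z\rangle$ is a standardized score, with eigenvalue at least $J^{-2\tau}/4$ and index at most $CJ$.

For fully observed data, both conclusions hold with $f=\varphi_J$ and no restriction on $\eta(v)$. In that case $\|y\|\le2\eta(v)J^{-\tau}$, and $y$ vanishes outside the support of $v$.

*Proof.* Given $f$ and a scalar $\sigma$, put $\phi=T_0v+\sigma f$. Let $\Pi$ be the projection onto $v^\perp$. If $\langle f,\phi\rangle\ne0$, define

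$$
y=\sigma v-\frac{\Pi T_0^*\phi}{\langle f,\phi\rangle}.
$$

Then $T_vv=\phi$, and

$$
T_v^*\phi=T_0^*\phi+\langle f,\phi\rangle y=\big(\langle T_0v,\phi\rangle+\sigma\langle f,\phi\rangle\big)v=\|\phi\|^2v .
$$

So $\langle v,Z\rangle$ is a standardized score of $T_vZ$, with eigenvalue $\|\phi\|^2$. Since $T_0^*\phi=\Lambda v+\sigma T_0^*f$,

$$
\|y\|\le|\sigma|+\frac{J^{-2\tau}\eta(v)+|\sigma|\,\|T_0^*f\|}{|\langle f,\phi\rangle|}. \tag{A.12}
$$

We now choose $f$ and $\sigma$.

*Point designs.* Divide the cube into $\lceil(16m)^{1/d}\rceil^d$ equal cells. Fix a smooth function with values in $[0,1]$, compact support in $(0,1)^d$, and integral at least $15/16$. Let $\chi$ be the sum of its rescaled copies over the cells whose interiors contain no design point. Then $\chi$ vanishes on the design and $\int\chi\ge7/8$. Put

$$
\sigma=0,\qquad f=\chi\cdot\Big(\varphi_J-\frac{\int\chi\varphi_J}{\int\chi}\Big).
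$$

We have $\int\chi\varphi_J^2\ge3/4$ and $|\int\chi\varphi_J|\le\sqrt2/8$. Hence $f\perp\varphi_1$, $\|f\|\le2$ and $\langle f,\varphi_J\rangle\ge1/2$. Since $J\le m$, derivatives of $f$ of order $k$ are $O(m^{k/d})$. Interpolation between integer orders gives $\|f\|_{\mathbb W}\le Cm^\tau$. Finally,

$$
\langle f,\phi\rangle=v_JJ^{-\tau}\langle f,\varphi_J\rangle\ge J^{-\tau}/4,
$$

so (A.12) gives $\|y\|\le Cm^{-\tau}$.

*Linear designs.* By a dimension count, the span of $\varphi_{m+1},\dots,\varphi_{2m+1}$ contains a unit vector $f$ with $Mf=0$. It satisfies $\|f\|_{\mathbb W}\le Cm^\tau$, $\|T_0^*f\|\le m^{-\tau}$ and $f\perp T_0v$. Take $\sigma=m^{-\tau}$. Then $\langle f,\phi\rangle=m^{-\tau}$, and (A.12) with $b=2\tau$ gives $\|y\|\le Cm^{-\tau}$.

*Fully observed data.* Take $\sigma=0$ and $f=\varphi_J$. Then $\|f\|_{\mathbb W}\le CJ^\tau$ and $\langle f,\phi\rangle\ge J^{-\tau}/2$. The claims about $y$ follow from its definition and (A.12).

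In all three cases, $\|T_v\|_{\ell^2\to\mathbb W}\le C$, $\|T_v-T_0\|\le CJ^{-\tau}$ and $\|\phi\|\ge J^{-\tau}/2$. Also $f\perp\varphi_1$ and $y_1=0$, so $T_ve_1=\varphi_1$ and $T_v^*\varphi_1=e_1$. On $e_1^\perp$ the norm of $T_v$ is at most $2^{-\tau}+CJ^{-\tau}<1$. Thus $Z_1$ is the first score.

Because $T_v-T_0$ has rank at most one, the $i$-th singular value of $T_v$ lies in $[(i+1)^{-\tau},(i-1)^{-\tau}]$ for $i\ge2$. This gives Assumption 1(b), Assumption 1(c) with $\kappa=1$, and the bound on the index. ∎

### A.5 Proof of the lower bounds

Fix any design. Every $\mathcal C^{\beta_u}$ function of at most $t_u$ variables belongs to $\mathcal G$, as one sees by using coordinate maps in the other layers.

*Step 1: the labels.* For a process as in Lemma A.3, put

$$
\pi_1^v=\frac1K+a(Z_1)\sin(\omega\langle v,Z\rangle),\qquad\pi_2^v=\frac2K-\pi_1^v,\qquad\pi_k^v=\frac1K\quad(k>2). \tag{A.13}
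$$

Let $c_1\le1/(2K)$ be a small positive constant, and let $p=\lceil\max_u\beta_u\rceil$.

For $\mathcal H_0$, take $a\equiv c_1$ and $\omega=J^{-\tau}$. As a function of the raw score, the sine has frequency at most $2$, so the link is admissible.

For $\mathcal H$, take $\omega=1$ and

$$
a(z)=c_1x_J^{-p}\chi_0\big(x_J(|z|-x_J)\big).
$$

Here $x_J\ge1$ solves $\mathrm P(|Z_1|>x_J)=J^{-\rho}$, and $\chi_0$ is a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The derivatives of $a$ up to order $p$ are uniformly bounded, so Assumption 4 holds.

Let $j'\le CJ$ be the index of the score $\langle v,Z\rangle$. The truncated probabilities $\pi_k^{(j)}$ equal $1/K$ for $j<j'$, and equal $\pi_k$ for $j\ge j'$. Since $\mathrm P(a(Z_1)\ne0)\le J^{-\rho}$, Assumption 3 holds.

In both classes $\pi_k^v\ge1/(2K)$, so Assumption 2 holds. Using $\mathrm P(|Z_1|>x_J+1/x_J)\ge cJ^{-\rho}$ for $\mathcal H$, we find in both cases that $s_J:=\omega^2\mathbb Ea(Z_1)^2$ satisfies

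$$
c\,c_1^2J^{-\rho}(\log J)^{-p}\le s_J\le c_1^2J^{-\rho}. \tag{A.14}
$$

*Step 2: a packing bound.* Let $w\le J$ be a large integer. The vectors supported on $\{J+1,\dots,J+w\}$ and orthogonal to $T_0^*f$ form a space of dimension at least $w-1$. By the Varshamov–Gilbert lemma [15], this space contains at least $2^{(w-1)/8}$ unit vectors $u$ with pairwise squared distances at least $1/2$. Let $\mathcal V$ consist of the vectors $v=(e_J+u)/\sqrt2$. For distinct $v,v'\in\mathcal V$,

$$
0\le\langle v,v'\rangle\le7/8,\qquad\eta(v)\le2\tau w/J. \tag{A.15}
$$

Suppose that the observed covariate is the same function of $Z$ for all $v\in\mathcal V$, and that $nJ^{-\rho}\le2w$. We claim that

$$
\inf_{\hat\pi}\max_{v\in\mathcal V}R(\hat\pi)\ge c\,s_J. \tag{A.16}
$$

We may reveal $Z$ for every subject. By (A.15), the event

$$
\mathcal B=\{|\langle v,Z\rangle|\le1,\ |\langle v',Z\rangle|\le1,\ |\langle v-v',Z\rangle|\ge1/2\}
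$$

has probability at least $c$. It is independent of $Z_1$, and on it the two sines differ by at least $\omega\cos(1)/2$. So for every function $\hat\pi_1$, the losses $\mathcal L_v=\mathbb E_Z(\hat\pi_1-\pi_1^v)^2$ satisfy

$$
\mathcal L_v+\mathcal L_{v'}\ge c\,s_J. \tag{A.17}
$$

Take as reference the law under which $Z$ is standard Gaussian and $Y$ is independent and uniform. One observation has KL divergence at most $Cs_J$ from this law. By Fano's inequality [15], every guess of a uniformly chosen $v$ errs with probability at least

$$
1-\frac{Cns_J+\log2}{\log|\mathcal V|}\ge\frac12,
$$

provided $c_1$ is small and $w$ is large. Apply this to the guess that minimizes $\mathcal L_v$. Then (A.17), (A.1) and $\mathsf d^2(\pi,\hat\pi)\ge(\pi_1-\hat\pi_1)^2/4$ give (A.16).

*Step 3: the middle term.* Put $x=(nm^b)^{1/(1+\rho+b)}$, so that this term equals $x^{-\rho}$. If $x>m/8$ or $x^{-\rho}<n^{-\theta}$, it is dominated, up to a constant, by a term treated in Step 6 or Step 7.

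Otherwise take $J=\lceil x\rceil\le m/4$ and $w=\lceil nJ^{-\rho}\rceil$. Both tend to infinity with $n$, uniformly in $m$, and $\log J\le C\log n$. Moreover,

$$
w/J\le2nJ^{-1-\rho}\le2(J/m)^b\le1 .
$$

By (A.15), Lemma A.3 applies to every $v\in\mathcal V$. The observed covariate is $MT_vZ=MT_0Z$ for all $v$. Hence (A.14) and (A.16) give the lower bound $x^{-\rho}(\log n)^{-C}$.

Steps 4, 5 and 7 treat fully observed data. Their bounds also hold for every design, since in each of them $MX$ is a fixed function of the revealed Gaussian coordinates.

*Step 4: the term $n^{-\rho/(1+\rho-\kappa)}$.* For $\kappa=1$ this term is $1/n\le n^{-\theta}$. For $\kappa<1$, take

$$
J=\lceil n^{1/(1+\rho-\kappa)}\rceil,\qquad w=\lfloor J^{1-\kappa}\rfloor .
$$

Replace the singular values of $T_0$ with indices $J,\dots,J+w$ by $J^{-\tau}$. The resulting process satisfies Assumption 1. Construct $\mathcal V$ with $f=\varphi_J$. For every $v\in\mathcal V$, this same process has an expansion whose $J$-th standardized score is $\langle v,Z\rangle$. Since $nJ^{-\rho}\le2w$, the labels (A.13) and the bound (A.16) give the result.

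*Step 5: the term $n^{-2\rho/(2+\rho)}$.* We may assume $\rho<2$, as otherwise this term is at most $1/n$. For a large constant $C_1$, take

$$
J=\lceil C_1n^{2/(2+\rho)}\rceil,\qquad w=\lceil nJ^{-\rho}\rceil .
$$

Then $w\to\infty$ and $w/J\to0$. The fully observed case of Lemma A.3 gives

$$
X=T_0U,\qquad U=Z+\langle\bar y,Z\rangle e_J,\qquad\bar y=J^\tau y,\qquad\|\bar y\|\le Cw/J .
$$

Reveal $U$. Let $Q_v$ be its law, and let $Q_0$ be the law of $Z$. They differ only in the coordinates $J,\dots,J+w$, and

$$
\mathrm{KL}(Q_v,Q_0)=\bar y_J+\tfrac12\|\bar y\|^2-\log(1+\bar y_J)\le C(w/J)^2 .
$$

This adds $Cn(w/J)^2\le CC_1^{-2-\rho}w$ to the numerator in Fano's inequality. For large $C_1$, the error probability is still at least $1/2$.

It remains to check (A.17), with $\mathcal L_v$ now computed under $Q_v$. We have

$$
\langle v,Z\rangle=\frac{\langle X,\phi\rangle}{\|\phi\|^2}=\langle\bar v,U\rangle,\qquad\bar v=\frac{\Lambda v}{\langle v,\Lambda v\rangle},\qquad\|\bar v-v\|\le Cw/J .
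$$

Define $\mathcal B$ using $\bar v$, $\bar v'$ and $U$. Then $Q_0(\mathcal B)\ge c$, and Pinsker's inequality gives $(Q_v\wedge Q_{v'})(\mathcal B)\ge c/2$. Under all these laws, $U_1$ is standard normal and independent of the other coordinates. Therefore

$$
\mathcal L_v+\mathcal L_{v'}\ge\tfrac12\int(\pi_1^v-\pi_1^{v'})^2\,d(Q_v\wedge Q_{v'})\ge c\,s_J .
$$

So (A.16) holds and gives the required bound.

*Step 6: the term $m^{-(\rho\wedge2b)}$.* We may assume that this term is at least $1/n$, so $\log m\le C\log n$. By adding measurements, we may also assume $m\ge2J_0$. Apply Lemma A.3 with

$$
v=\sqrt{1-\delta^2}\,e_J+\delta e_0,\qquad\delta=\tfrac12(J/m)^b=\eta(v).
$$

The observation $MT_0Z$ does not involve $Z_0$. Resampling $Z_0$ turns $\zeta=\langle v,Z\rangle$ into a variable $\zeta'$ whose correlation with $\zeta$ is $1-\delta^2$. Hence

$$
\mathbb E(\sin\omega\zeta-\sin\omega\zeta')^2=2e^{-\omega^2}\big\{\sinh\omega^2-\sinh(\omega^2(1-\delta^2))\big\}\ge2e^{-1}\omega^2\delta^2 .
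$$

Even an estimator that knows the entire law therefore has

$$
R(\hat\pi)\ge\tfrac14\,\mathbb E\operatorname{Var}(\pi_1^v\mid Z_1,Z_2,\dots)\ge c\,s_J\delta^2 .
$$

The choice $J=\lfloor m/2\rfloor$ gives $m^{-\rho}(\log n)^{-C}$. The choice $J=J_0$ gives $cm^{-2b}$.

*Step 7: the term $n^{-\theta}$.* This is a standard hypercube argument. Let $X=T_0Z$, and let $(\beta,t)=(\beta_u,t_u)$ attain the minimum defining $\theta$. Put

$$
h=(n\log n)^{-1/((1+\alpha)\beta+t)},\qquad\varepsilon=h^\beta .
$$

If $\alpha=1$, set $z_*=0$ and $g_0\equiv1/K$. If $\alpha<1$, let $\bar\Phi$ be the standard normal tail function, define $z_*$ by $\bar\Phi(z_*)=\varepsilon^\alpha/2$, and set

$$
g_0(z)=\varepsilon+\bar\Phi(z)^{1/\alpha}/K,
$$

omitting the second term if $\alpha=0$. The derivatives of $g_0$ of each fixed order are uniformly bounded, and $\mathrm P(g_0(Z_1)\le x)\le(Kx)^\alpha$.

The box $[z_*,z_*+(1+z_*)^{-1}]\times[0,1]^{t-1}$ contains $N\asymp h^{-t}/(1+z_*)$ disjoint cubes of side $h$. Obtain $\pi_1$ from $g_0(Z_1)$ by adding, on any subset of these cubes, a rescaled smooth nonnegative bump of height $\varepsilon$ in $(Z_1,\dots,Z_t)$. Define the other probabilities as in (A.13). All $2^N$ resulting laws belong to the class, since only the first $t$ scores are involved.

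If $\alpha<1$, then on the box $g_0\asymp\varepsilon$ and the Gaussian density is of order $(1+z_*)\varepsilon^\alpha$. If $\alpha=1$, both are of order one. In either case, two laws that differ in one bump have squared Hellinger distance and KL divergence of order

$$
(1+z_*)\varepsilon^{1+\alpha}h^t=\frac{1+z_*}{n\log n}=o(1/n),
$$

because $z_*\le C\sqrt{\log n}$. Assouad's lemma [15] and (A.1) give a risk of at least

$$
cN(1+z_*)\varepsilon^{1+\alpha}h^t\ge c(n\log n)^{-\theta}.
$$

Steps 4, 5 and 7 prove the lower bound in Theorem 3.1, and Steps 3–7 prove it in Theorem 3.2. Steps 6 and 7 each use one fixed set of eigenpairs, so they also prove it in Theorem 3.3. ∎
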